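# Learning with Many Rare Classes: The Optimal Sample Complexity of Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised contrastive learning builds all of its training tuples from one labeled sample. The best known guarantees for arbitrary class frequencies need a sample size of the order of the number of classes $R$, and it has been unclear whether this is necessary. We determine the minimax rate. For the InfoNCE loss with bounded scores, $N$ labeled points and a representation class of dimension $d$, the optimal excess risk is of order
$$\min\Big\{1,\ \sqrt{\frac dN}+\frac{R}{N\log(e+R/d)}\Big\},$$
uniformly in the number of negatives. Learning is thus possible with fewer points than classes. The upper bound combines the instance-exchange analysis developed for multiclass AUC with class weights of alternating sign. We also show that order $R/\log R$ points remain necessary for improper learners. If the class frequencies are known, the second term drops to $\sqrt{dR}/N$, which is again optimal.

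**Index Terms:** Contrastive Learning, Class Imbalance, Minimax Rates.

## 1 Introduction

Contrastive learning trains a representation to score an anchor higher with a positive example than with $k$ negative examples [2], [3]. In its supervised form [4], the positive shares the anchor's label and the negatives do not. The method is a natural choice for tasks such as face or product recognition, where classes are numerous and many appear only once or twice.

Most generalization theory for this method assumes independent training tuples. In practice, the tuples are assembled from one pool of $N$ labeled points. Hieu and Ledent [5] analyzed this setting and obtained a sample requirement that grows with the inverse probability of the rarest class. They later replaced this factor by the number of classes $R$ [6]. To our knowledge, no matching lower bound is known, which leaves a basic question open: *how many labeled points does supervised contrastive learning need?*

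There are three difficulties. **(a)** Tuples share points, and one point may occur in every tuple when $k$ is large. **(b)** A class seen only once supplies no positive pair, yet such classes may carry most of the risk. **(c)** A lower bound must cover every use of the data, including the pattern of class counts.

For **(a)**, we use the approach of Yang et al. [1] to multiclass AUC. One exchanges instances, rather than loss terms, with a ghost sample, shows that the resulting process is sub-Gaussian, and applies chaining. For **(b)**, we extrapolate the contribution of singleton classes from classes seen a few times. For **(c)**, we hide the best representation in a correlation between the frequency of a class and its internal structure.

We obtain three results.

- **Optimal rate.** We prove matching upper and lower bounds in $N$, $R$ and $d$, for every $k$.
- **An explicit estimator.** The optimal empirical risk changes only the class weights. Some of these weights must be negative.
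- **The source of the difficulty.** The barrier $R/\log R$ survives improper learning, but falls to $\sqrt R$ when the class frequencies are known.

## 2 Related Work

**Generalization in Contrastive Learning.** Arora et al. [3] and Lei et al. [7] bound the generalization error for independent tuples, and Alon et al. [8] determine the sample complexity of learning from labeled tuples. These models supply positive pairs directly, so difficulty (b) does not arise. The closest works are [5], [6], whose population risk we adopt. The second also obtains smaller sample requirements under additional assumptions on the class distribution. We assume only that no class has probability above $1/2$.

**Dependent Loss Terms.** The multiclass AUC bounds of [1] condition on the labels and scale with $(\sum_c1/n_c)^{1/2}$, where $n_c$ is the size of class $c$. Related exchange arguments appear in [9], [10]. We exchange labels together with instances, which also controls the randomness of the class weights. For this step we use Finner's inequality [11], a tool also used for networked examples in [12].

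**Estimating the Unseen.** Logarithmic savings in the alphabet size are known for entropy and support size [13], [14]. We borrow Chebyshev extrapolation and moment-matching priors from Wu and Yang [14]. Zeng et al. [15] prove a lower bound of a similar form for treatment effects with discrete covariates. Those works estimate a single number. Here the estimate must be uniform over a function class, which changes the saving from $\log R$ to $\log(R/d)$.

## 3 Contrastive Learning from a Labeled Sample: An Overview

### 3.1 Preliminary

**Basic Notations.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Logarithms are natural, and all suprema are assumed measurable.

**Settings.** We observe $N\ge4$ independent draws from a distribution $P$ on $\mathcal X\times[R]$, where $R\ge2$. Let $\rho_c=P(y=c)$. Let $D_c$ and $\bar D_c$ be the laws of $x$ given $y=c$ and given $y\ne c$. We write $\mathcal P_R$ for the distributions with $\max_c\rho_c\le1/2$. This condition ensures that negatives are available.

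A representation $f$ maps $\mathcal X$ into a Hilbert space and satisfies $\|f(x)\|^2\le B$, where $B\ge1$. Its score is $s_f(x,x')=\langle f(x),f(x')\rangle$. For $u\in[-B,B]^{k+1}$, put
$$\ell(u)=\log\Big(\frac1{k+1}\sum_{i=0}^ke^{u_i}\Big)-u_0 .$$
This is the InfoNCE loss minus the constant $\log(k+1)$. It satisfies $\ell(0)=0$ and $|\ell(u)-\ell(u')|\le2\|u-u'\|_\infty$, so $|\ell|\le2B$. The risk is
$$\mathcal L(f)=\mathbb E\,\ell\big(s_f(x,x^+),s_f(x,x_1^-),\dots,s_f(x,x_k^-)\big).$$
Here $c\sim\rho$ and, given $c$, the points $x,x^+\sim D_c$ and $x_i^-\sim\bar D_c$ are independent. The excess risk over a class $\mathcal F$ is $\mathcal E(f)=\mathcal L(f)-\inf_{\mathcal F}\mathcal L$. A learner is *proper* if its output lies in $\mathcal F$.

**Definition 1 (Complexity).** For finite $A\subseteq\mathcal X$, let $d_A(f,f')=\max_{x,x'\in A}|s_f(x,x')-s_{f'}(x,x')|$. Let $\mathcal N(\eta)$ be the largest $\eta$-covering number of $(\mathcal F,d_A)$ over all $|A|\le2N$. Set
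$$\mathfrak C=B+\inf_{0<\alpha\le2B}\Big\{\alpha\sqrt N+\int_\alpha^{2B}\sqrt{\log\mathcal N(\eta)}\,d\eta\Big\}.$$
For an integer $d\ge1$, we say that $\mathcal F$ has *dimension at most $d$* if $\mathfrak C\le3B\sqrt d$.

A class of size $2^d$ has dimension at most $d$. For a Lipschitz parametrization over a bounded set, $d$ is at most the number of parameters times a logarithmic factor.

**Empirical Risks.** Split the sample into parts $\mathcal S^+$ and $\mathcal S^-$, each of size $n=\lfloor N/2\rfloor$. To draw negatives for class $c$, put the points of $\mathcal S^-$ with other labels in random order and read $k$ of them, cycling if necessary. If there are none, set the negative scores to zero. Let $h_f(c,x,x^+)$ be the resulting loss, averaged over the order.

Let $n_c$ be the number of points of class $c$ in $\mathcal S^+$. Let $U_c(f)$ be the average of $h_f(c,\cdot,\cdot)$ over the $n_c(n_c-1)$ ordered pairs of these points, with $U_c(f)=0$ if $n_c\le1$.

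### 3.2 Motivation

The natural empirical risk is $\sum_c(n_c/n)U_c$. It loses the singleton classes. One might compensate by giving small classes more weight, but this cannot improve the rate.

**Proposition 1 (Nonnegative Weights).** Let $R\ge3$. There is a representation $f$ such that, for every function $w\ge0$,
$$\sup_{P\in\mathcal P_R}\mathbb E\Big|\sum_cw(n_c)U_c(f)-\mathcal L(f)\Big|\gtrsim\min\{1,R/N\}.$$

We therefore allow corrections $g_c$ of either sign, with $g_c(0)=g_c(1)=0$, and study
$$\hat{\mathcal L}_g(f)=\frac1n\sum_c\big(n_c+g_c(n_c)\big)U_c(f).$$

### 3.3 Objective and the Roadmap

**Objective.** We seek the minimax excess risk
$$\mathfrak M=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{P\in\mathcal P_R}\mathbb E\,\mathcal E(\hat f),$$
where $\mathcal F$ ranges over classes of dimension at most $d$ and $\hat f$ over proper learners. We write $\mathfrak M_{\rm known}$ for the same quantity when the learner is also given $\rho$.

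**Roadmap.** Sections 4, 5 and 6 treat difficulties (a), (b) and (c) in turn. The proofs are in the appendices.

## 4 Instance Exchange and Imbalance-Aware Generalization Analysis

We first state the exchange argument of [1] for a general statistic. Call $Y$ *$b$-sub-Gaussian* if $\mathbb Ee^{tY}\le e^{t^2b^2/2}$ for all real $t$.

Let $Z=(Z_1,\dots,Z_q)$ have independent entries, where $q\le N$, and let $Z'$ be an independent copy. For $\sigma\in\{\pm1\}^q$, let $Z^\sigma$ have $j$th entry $Z_j$ if $\sigma_j=1$ and $Z'_j$ otherwise. Given bounded statistics $\Phi_f$, $f\in\mathcal F\cup\{0\}$, with $\Phi_0=0$, put
$$X_f(\sigma)=\Phi_f(Z^\sigma)-\Phi_f(Z^{-\sigma}).$$

**Lemma 1 (Instance Exchange).** Suppose that for every $(Z,Z')$ there are a number $v$ and a set $A$ of at most $2N$ points with the following property. For all $f,f'\in\mathcal F\cup\{0\}$, the variable $X_f-X_{f'}$ is $v\,d_A(f,f')$-sub-Gaussian under uniform $\sigma$. Then
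$$\mathbb E\sup_{f\in\mathcal F}|\Phi_f(Z)-\mathbb E\Phi_f(Z)|\lesssim\mathfrak C\,\mathbb Ev .$$

We apply the lemma once to the negatives and once to the positives. Throughout, $K=\min\{k,e^{4B}\}$.

**Theorem 1 (Abstract Generalization Bound).** For all $P\in\mathcal P_R$ and all corrections $g_c$,
$$\mathbb E\sup_{f\in\mathcal F}|\hat{\mathcal L}_g(f)-\mathcal L(f)|\lesssim\frac Bn\sum_c\big|\mathbb Eg_c(n_c)-\mathbb P(n_c=1)\big|+\mathfrak C\Big(\sqrt{\frac Kn}+\frac{\xi_g}{n}\Big),$$
where $\xi_g^2=\sum_c\|g_c\|_\infty^2\min\{1,n\rho_c\}^2$.

The first term is the bias. The imbalance factor $\xi_g$ is the price of reducing it, and each class contributes to it at most once.

## 5 Signed Class Weights and Practical Bounds

Without knowing $\rho_c$, we must make $\mathbb Eg(n_c)$ close to $\mathbb P(n_c=1)$ using only counts of two or more. For $1\le m\le n$, define
$$g^{(m)}(j)=(-1)^j\,\frac2m\prod_{i=0}^{j-1}\frac{(m^2-i^2)\,n}{2m(2i+1)(n-i)}\qquad(2\le j\le m),\tag{1}$$
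and $g^{(m)}(j)=0$ otherwise. The choice $m=1$ gives the natural empirical risk.

**Lemma 2 (Chebyshev Weights).** We have $\|g^{(m)}\|_\infty\le e^m$. If $\rho_c\le1/2$, then
$$|\mathbb Eg^{(m)}(n_c)-\mathbb P(n_c=1)|\le4\min\{n\rho_c,1/m\}.$$

**Theorem 2 (Upper Bounds).** Let $\mathcal F$ have dimension at most $d$, and let $P\in\mathcal P_R$.

(a) Let $m=\lceil\frac14\log(e+R/d)\rceil$ and suppose $m\le n$. With $g_c=g^{(m)}$ for all $c$,
$$\mathbb E\sup_{\mathcal F}|\hat{\mathcal L}_g-\mathcal L|\lesssim B\Big(\sqrt{\frac{Kd}N}+\frac R{N\log(e+R/d)}\Big).$$

(b) If $\rho$ is known, discard the classes with $\rho_c=0$ and take $g_c(j)=\mathbb P(n_c=1)/\mathbb P(n_c\ge2)$ for $j\ge2$. Then
$$\mathbb E\sup_{\mathcal F}|\hat{\mathcal L}_g-\mathcal L|\lesssim B\Big(\sqrt{\frac{Kd}N}+\frac{\sqrt{dR}}N\Big).$$

In each case, the same bound holds for the expected excess risk of any $1/N$-approximate minimizer of $\hat{\mathcal L}_g$ over $\mathcal F$.

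## 6 Minimax Lower Bounds

### 6.1 Proper and Improper Learners

**Theorem 3 (Lower Bounds).** For each $d$ there is a class $\mathcal F_d$ of $2^d$ unit-norm representations such that the following hold for all $N,R,k$ and every proper learner.

(a) Some $P\in\mathcal P_R$ satisfies
$$\mathbb E\,\mathcal E(\hat f)\gtrsim\min\Big\{1,\sqrt{\frac dN}+\frac R{N\log(e+R/d)}\Big\}.$$

(b) Some $P$ with uniform class frequencies satisfies
$$\mathbb E\,\mathcal E(\hat f)\gtrsim\min\Big\{1,\sqrt{\frac dN}+\frac{\sqrt{dR}}N\Big\}.$$

These bounds also apply to uniform estimation of the risk, since minimizing an estimate gives a proper learner. The next result shows that leaving the class does not remove the barrier.

**Theorem 4 (Improper Learners).** Let $\mathcal X=\{\pm1\}$ and $\mathcal F=\{x\mapsto\sqrt\beta\,x:0\le\beta\le1\}$. There are $\varepsilon_B>0$ and $R_B$, depending only on $B$, with the following property. Suppose that
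$$R\ge R_B\quad\text{and}\quad N\le\frac{R-2}{64\lceil\log(R-2)\rceil}.$$
Then, for every $k$, any learner that outputs a score $s:\mathcal X^2\to[-B,B]$ has expected excess risk at least $\varepsilon_B$ for some $P\in\mathcal P_R$.

### 6.2 Summary

**Corollary 1 (Minimax Rates).** Up to factors depending only on $B$, and for every $k\ge1$,
$$\mathfrak M\asymp\min\Big\{1,\sqrt{\frac dN}+\frac R{N\log(e+R/d)}\Big\},\qquad \mathfrak M_{\rm known}\asymp\min\Big\{1,\sqrt{\frac dN}+\frac{\sqrt{dR}}N\Big\}.$$

For small $\varepsilon$, the sample sizes needed for excess risk $\varepsilon$ are therefore as follows.

| Class frequencies | Optimal sample size |
|---|---|
| Unknown | $\Theta\big(d/\varepsilon^2+R/(\varepsilon\log(e+R/d))\big)$ |
| Known | $\Theta\big(d/\varepsilon^2+\sqrt{dR}/\varepsilon\big)$ |

## 7 Conclusion

We have determined the sample complexity of supervised contrastive learning with the InfoNCE loss and bounded scores. Instance exchange controls the dependence between tuples, and signed class weights give the largest possible saving in the number of classes. We have not determined the optimal dependence on $B$, or the exact dependence on $\varepsilon$ for improper learners.

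## Appendix A: Preliminary Inequalities

A function of independent uniform signs is *odd* if $Y(-\sigma)=-Y(\sigma)$. Odd functions have mean zero. By Hölder's inequality, the sum of a $b$-sub-Gaussian and a $b'$-sub-Gaussian variable is $(b+b')$-sub-Gaussian.

**Fact 1 (Bounded Differences [16, Sec. 6.1]).** If $Y$ is odd and flipping sign $j$ changes it by at most $b_j$, then $Y$ is $\frac12(\sum_jb_j^2)^{1/2}$-sub-Gaussian.

**Fact 2 (Limited Overlap).** Let $\phi_i$ be odd, bounded by $b_i$ in absolute value, and dependent only on the signs in $J_i$. Let $w_i\ge0$ satisfy $\sum_{i:j\in J_i}w_i\le p$ for every $j$. Then $\sum_iw_i\phi_i$ is $(p\sum_iw_ib_i^2)^{1/2}$-sub-Gaussian.

To see this, recall Finner's inequality [11]: if $Y_i\ge0$ depends only on $J_i$, and $\beta_i\ge0$ satisfy $\sum_{i:j\in J_i}\beta_i\le1$ for all $j$, then $\mathbb E\prod_iY_i^{\beta_i}\le\prod_i(\mathbb EY_i)^{\beta_i}$. Take $\beta_i=w_i/p$ and $Y_i=e^{tp\phi_i}$, and apply Hoeffding's lemma.

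**Fact 3 (Chaining [17, Thm. 5.22]).** Suppose that $X_f-X_{f'}$ is $v\,d_A(f,f')$-sub-Gaussian on a class of diameter at most $2B$ with covering numbers at most $\mathcal N$. Then, for $0<\alpha\le2B$,
$$\mathbb E\sup_{f,f'}(X_f-X_{f'})\le2\,\mathbb E\sup_{d_A(f,f')\le4\alpha}(X_f-X_{f'})+32v\int_\alpha^{2B}\sqrt{\log\mathcal N(\eta)}\,d\eta .$$

## Appendix B: Generalization Analysis

### B.1 Proof of Lemma 1

For every $\sigma$, the pair $(Z^\sigma,Z^{-\sigma})$ has the law of $(Z,Z')$. Jensen's inequality therefore bounds the left side by $\mathbb E\sup_f|X_f(\sigma)|$.

Condition on $(Z,Z')$. Each sign vector has probability $2^{-q}$, so a $b$-sub-Gaussian function of $\sigma$ is bounded by $b\sqrt{2q\log2}$. The first term in Fact 3 is thus $O(v\alpha\sqrt N)$. For any fixed $f_0\in\mathcal F$, comparison with $X_0=0$ gives $\mathbb E_\sigma|X_{f_0}|\le vB$. Hence $\mathbb E_\sigma\sup_f|X_f|\lesssim v\,\mathfrak C$. ∎

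### B.2 Proof of Theorem 1

Put $\bar U_c(f)=\mathbb E_{x,x^+\sim D_c}h_f(c,x,x^+)$ and $\mathcal L^-(f)=\sum_c\rho_c\bar U_c(f)$. Both depend on $\mathcal S^-$. When applying Lemma 1, we take $A$ to consist of all points involved and write $\Delta=d_A(f,f')$. In both applications, $|A|\le3n\le2N$.

**Step 1: The negatives.** Fix $(c,x,x^+)$, and condition on the set of indices in $\mathcal S^-$ whose labels differ from $c$. The corresponding $q$ points are independent draws from $\bar D_c$. Assume first that $q\ge1$, and take $\Phi_f=h_f(c,x,x^+)$. We bound the increments in two ways.

First, $X_f-X_{f'}$ is an average over orderings of odd functions bounded by $4\Delta$. A given index is read with probability at most $k/q$. Fact 2 gives the parameter $4\Delta\sqrt{k/q}$.

Second, consider replacing the point in one of the $k$ negative places. We claim that the difference between the losses of $f$ and $f'$ changes by at most $2e^{2B}\Delta/(k+1)$.

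To prove this, interpolate linearly from $s_{f'}$ to $s_f$. Let $\pi$ and $\tilde\pi$ be the softmax weights before and after the replacement, viewed as distributions on the $k+2$ candidates involved. The change in loss caused by the replacement has derivative at most $\Delta\|\pi-\tilde\pi\|_1$ in absolute value. The two distributions are proportional on their common candidates, so
$$\|\pi-\tilde\pi\|_1=2\max\{\pi_{\rm old},\tilde\pi_{\rm new}\}\le\frac{2e^{2B}}{k+1}.$$
This proves the claim.

Each index fills $k/q$ places on average. Flipping one sign therefore changes $X_f-X_{f'}$ by at most $4e^{2B}\Delta/q$, and Fact 1 gives the parameter $2e^{2B}\Delta/\sqrt q$. Lemma 1 thus applies with $v=4\sqrt{K/q}$.

Next, let $\bar h_f$ be the expected loss with independent negatives from $\bar D_c$. If $k\le q$, then $\mathbb E\Phi_f=\bar h_f$.

If $k>q$, view the loss as a function of $M=\frac1k\sum_{i\ge1}e^{u_i}\in[e^{-B},e^B]$. This function is $e^B$-Lipschitz. Under cyclic and independent sampling, $M$ has the same mean. In both cases its variance is at most $2e^{2B}/q$, because no point has weight above $2/q$. Hence $|\mathbb E\Phi_f-\bar h_f|\le3e^{2B}/\sqrt q$. This bias is also at most $4B\le4B\sqrt{k/q}$, so it is at most $4B\sqrt{K/q}$.

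Using the trivial bound $4B$ when $q=0$, we obtain
$$\mathbb E\sup_f|h_f(c,x,x^+)-\bar h_f|\lesssim\mathfrak C\sqrt{K/(q+1)}.$$
Since $q\sim{\rm Bin}(n,1-\rho_c)$ and $\rho_c\le1/2$, we have $\mathbb E(q+1)^{-1}\le2/n$. Averaging over $q$ and $(c,x,x^+)$ gives
$$\mathbb E\sup_{\mathcal F}|\mathcal L^--\mathcal L|\lesssim\mathfrak C\sqrt{K/n}.\tag{2}$$

**Step 2: The bias.** Condition on $\mathcal S^-$. Given the labels of $\mathcal S^+$, the mean of $U_c$ is $\bar U_c$ whenever $n_c\ge2$. Thus
$$\mathbb E[\hat{\mathcal L}_g\mid\mathcal S^-]-\mathcal L^-=\frac1n\sum_c\big(\mathbb Eg_c(n_c)-\mathbb P(n_c=1)\big)\bar U_c,\tag{3}$$
where $|\bar U_c|\le2B$.

**Step 3: The positives.** Keep $\mathcal S^-$ fixed, and apply Lemma 1 to $\Phi_f=\hat{\mathcal L}_g(f)$. Now each $Z_j$ is a point together with its label. The kernel $H=h_f-h_{f'}$ is bounded by $2\Delta$ on $A$. We split the statistic into its main part $\frac1n\sum_cn_cU_c$ and its correction part.

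For the main part, let $U^{(j)}$ be the pair average of $H$ over a class of size $j$. If $j\ge1$, adding a point gives
$$(j+1)U^{(j+1)}=(j-1)U^{(j)}+\tfrac1j\,(\text{a sum of $2j$ values of }H).$$
So $jU^{(j)}$ changes by at most $6\Delta$. For $j=0$ it does not change. Flipping a sign causes one deletion and one addition in each of $Z^\sigma$ and $Z^{-\sigma}$, for a total change of at most $24\Delta/n$. Fact 1 gives the parameter $12\Delta/\sqrt n$.

For the correction part, the contribution of class $c$ to $X_f-X_{f'}$ is odd and bounded by $4\Delta\|g_c\|_\infty/n$. It vanishes unless $c$ occurs at least twice in $(Z,Z')$, an event we call $E_c$. The sign $\sigma_j$ affects only the classes of $Z_j$ and $Z_j'$, so Fact 2 applies with unit weights and $p=2$.

We may therefore take
$$v=\frac{12}{\sqrt n}+\frac{4\sqrt2}{n}\Big(\sum_c\|g_c\|_\infty^2\mathbf 1_{E_c}\Big)^{1/2}.$$
Since $\mathbb P(E_c)\le\min\{1,2n^2\rho_c^2\}$, we have $\mathbb Ev\lesssim n^{-1/2}+\xi_g/n$. Lemma 1, together with (2) and (3), proves the theorem. ∎

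## Appendix C: Practical Bounds

### C.1 Proof of Lemma 2

In (1), the factor with $i=0$ equals $m/2$. For $1\le i<m$, we have $(m-i)n\le m(n-i)$, so the $i$th factor is at most $\frac{m+i}{2(2i+1)}\le\frac m{i+1}$. Hence $|g^{(m)}(j)|\le m^{j-1}/j!\le e^m$.

Let $T_m$ be the Chebyshev polynomial of degree $m$. Its derivatives satisfy $T_m^{(j)}(1)=\prod_{i<j}\frac{m^2-i^2}{2i+1}$. Write $p=\rho_c$ and $u=np/(1-p)$. The expression in (1) equals $-1$ at $j=1$. Taylor expansion of $T_m$ at $1$ therefore gives
$$\mathbb Eg^{(m)}(n_c)-\mathbb P(n_c=1)=\frac2m(1-p)^n\Big[T_m\Big(1-\frac u{2m}\Big)-1\Big].\tag{4}$$

If $u\le4m$, use $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$. They bound the absolute value of (4) by $4/m$ and by $u(1-p)^n\le np$.

If $u>4m$, use $|T_m(z)|\le(2|z|)^m$ for $|z|\ge1$. Since $m\le n$,
$$\Big|T_m\Big(1-\frac u{2m}\Big)\Big|\le\Big(1+\frac um\Big)^m\le\Big(1+\frac un\Big)^n=(1-p)^{-n}.$$
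So (4) is again at most $4/m$ in absolute value. In this case $np\ge u/2>1/m$, which completes the proof. ∎

### C.2 Proof of Theorem 2

**(a)** By Lemma 2, the bias term in Theorem 1 is $O(BR/(nm))$, which has the required order. If $R\le d$, then $m=1$ and $\xi_g=0$. If $R>d$, then
$$\sqrt d\,\xi_g\le e^m\sqrt{dR}\lesssim R\,(R/d)^{-1/4}\lesssim\frac R{\log(e+R/d)}.$$

**(b)** The bias vanishes. Moreover,
$$\|g_c\|_\infty\le\frac{\mathbb P(n_c=1)}{\mathbb P(n_c=2)}=\frac{2(1-\rho_c)}{(n-1)\rho_c}\le\frac4{n\rho_c},$$
so $\xi_g\le4\sqrt R$.

Finally, an approximate minimizer has excess risk at most $2\sup_{\mathcal F}|\hat{\mathcal L}_g-\mathcal L|+1/N$. ∎

## Appendix D: Lower Bounds

### D.1 The Hard Class

Let $\mathcal X=[d]\times[0,1]^2$. A point $x=(j,z_1,z_2)$ has a *position* $j$ and two *tags*. Let $(e_z)_{z\in[0,1]}$ be an orthonormal family. The class $\mathcal F_d$ consists of the maps
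$$f_\omega(j,z_1,z_2)=e_{z_{\omega_j}},\qquad\omega\in\{1,2\}^d.$$

Give each class $c$ an independent uniform *signature* $\zeta_c\in[0,1]$. To generate a point of an ordinary class, draw a position $j$ and a *slot* $t\in\{1,2\}$ from a law specified below. Set $z_t=\zeta_c$, and draw the other tag uniformly. In a *filler* class, the position is $1$ and both tags are drawn uniformly.

Almost surely, all negative scores are zero. A positive score is $1$ if $f_\omega$ reads the signature in both points, and is zero otherwise. Let $\pi_c(\omega)=\mathbb P_{D_c}(t=\omega_j)$, with $\pi_c=0$ for fillers. Then
$$\mathcal L(f_\omega)=-\gamma\sum_c\rho_c\,\pi_c(\omega)^2,\qquad\gamma=1-\log\frac{e+k}{1+k}\ge\frac13 .\tag{5}$$

In a *block model*, every ordinary class has a fixed position and a fixed slot $t_c$. Block $j$ consists of the ordinary classes with position $j$. For $\theta\in\{1,2\}^d$, let $G_j$ be the mass of the classes in block $j$ with $t_c=\theta_j$, minus the mass of the other classes in that block. The risk (5) is additive over blocks, so
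$$\mathcal E(f_\omega)\ge\gamma\sum_j\max\{G_j,0\}\,\mathbf 1[\omega_j\ne\theta_j].\tag{6}$$

**Remark.** Tags from a finite set of size $M$ give one-hot representations in $\mathbb R^M$. The information bounds below are unchanged, and (5) holds uniformly in $\omega$ up to an expected error $O((k+R^2)/M)$. Theorem 3 therefore also holds for finite-dimensional representations when $M$ is large enough.

### D.2 Proof of Proposition 1

Let $W(p)=\sum_{j\ge2}w(j)\,\mathbb P({\rm Bin}(n,p)=j)$ and $p_0=1/(16n)$. Passing from $p_0$ to $4p_0$ multiplies each of these probabilities by at least $16(1-4p_0)^n\ge12$. Hence either $W(p_0)\le p_0/2$ or $W(4p_0)\ge6p_0$. In both cases, some $p\in\{p_0,4p_0\}$ satisfies $|W(p)-p|\ge p_0/2$.

Take $d=1$. Use $r=\min\{R-2,n\}$ classes with mass $p$ and slot $1$, together with two fillers of equal mass. At $f_1$, the estimator has absolute bias $\gamma r|W(p)-p|\ge r/(96n)$. ∎

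### D.3 Hiding the Class Frequencies

**Lemma 3.** Let $m\ge1$ be an integer, $a=1/(64m)$ and $b=m/16$. There are probability measures $\mu_0,\mu_1$ on $[0,b]$ whose means satisfy $\bar\mu_1-\bar\mu_0=a/4$ and $\bar\mu_1+\bar\mu_0\le a$, and for which
$$\sum_{j\ge2}\Big|\int e^{-\lambda}\frac{\lambda^j}{j!}\,d(\mu_1-\mu_0)\Big|\le\frac{e^{-m}}4.\tag{7}$$

*Proof.* Take the nodes $\lambda_i=\frac{b+a}2-\frac{b-a}2\cos\frac{i\pi}m$ for $0\le i\le m$. Let $\nu_i$ be the value at $0$ of the $i$th Lagrange basis polynomial. Then
$$\sum_i\nu_i\lambda_i^l=\mathbf 1[l=0]\qquad(0\le l\le m).$$

Since $0$ lies to the left of all nodes, $\nu_i$ has sign $(-1)^i$. The polynomial $T_m\big(\frac{b+a-2\lambda}{b-a}\big)$ takes the value $(-1)^i$ at $\lambda_i$. As $\sqrt{a/b}=1/(2m)$, interpolating this polynomial gives
$$\sum_i|\nu_i|=T_m\Big(\frac{b+a}{b-a}\Big)\le\Big(\frac{1+1/(2m)}{1-1/(2m)}\Big)^m\le4 .$$

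Give $\lambda_i$ mass $a|\nu_i|/(4\lambda_i)$, under $\mu_1$ if $\nu_i>0$ and under $\mu_0$ otherwise. These masses sum to at most one. Put the remaining mass of each measure at $0$. The claims about the means follow.

The moment differences $M_l=\int\lambda^l\,d(\mu_1-\mu_0)$ vanish for $2\le l\le m+1$ and satisfy $|M_l|\le b^l$. Expanding $e^{-\lambda}$ bounds the left side of (7) by
$$\sum_{l\ge m+2}\frac{(2b)^l}{l!}\le\sum_{l\ge m+2}(e/8)^l\le\frac{e^{-m}}4 .\qquad∎$$

**The random distribution.** Let $r=\lfloor(R-2)/d\rfloor$ and $m=\lceil\log r\rceil$. Assume that $r\ge r_0$, where $r_0$ is an absolute constant large enough to ensure $r\ge8192m^2$.

Draw $\theta$ uniformly from $\{1,2\}^d$, and form $d$ blocks of $r$ classes. Independently for each class $c$ in block $j$:

1. Draw $t_c$ uniformly from $\{1,2\}$.
2. Draw an intensity $\lambda_c$ from $\mu_1$ if $t_c=\theta_j$, and from $\mu_0$ otherwise.
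3. Draw $D_c$ from a law that depends only on $(j,t_c)$.

We require that the law of a *single* point, averaged over $D_c$, does not depend on $t_c$. The block model of D.1 has this property, because one point has two independent uniform tags.

Add two classes with fixed distributions, each of intensity $F=8N+dra$. Let $\Lambda$ be the total intensity, and set $\rho_c=\lambda_c/\Lambda$. Since $b=4m^2a\le F$, the resulting distribution lies in $\mathcal P_R$.

**Lemma 4.** Every guess of $\theta_j$ based on $N$ draws from this distribution is wrong with probability at least $5/16$.

*Proof.* Suppose first that each class supplies an independent ${\rm Poisson}(\lambda_c)$ number of points. Summarize a class by its count, together with $t_c$ if the count is at least two. By the single-point requirement, the data can be simulated from these summaries without knowing $\theta$.

Counts $0$ and $1$ have the same probabilities under both values of $\theta_j$. By (7), the two laws of one summary in block $j$ are within total variation $e^{-m}/8$. The laws of the whole block are thus within $re^{-m}/8\le1/8$. All other summaries are independent of this block and of $\theta_j$. Every guess therefore errs with probability at least $7/16$.

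Given the distribution, the Poisson data in random order form an i.i.d. sample of length ${\rm Poisson}(\Lambda)$. Since $\Lambda\ge16N$, Chebyshev's inequality shows that this length is below $N$ with probability at most $1/8$. Applying the given guess to the first $N$ points shows that its error probability is at least $7/16-1/8$. ∎

### D.4 Proof of Theorem 3

In each step, $\theta$ is uniform and $f_{\hat\omega}$ is the learner's output. We lower bound the average excess risk under a prior, which also bounds the worst case. For $\epsilon\le1/2$, the KL divergence between the Bernoulli laws with means $(1\pm\epsilon)/2$ is at most $4\epsilon^2$.

**Step 1: The term $\sqrt{d/N}$.** Let $\rho$ be uniform. Every point has a uniform position $j$, and its slot equals $\theta_j$ with probability $(1+\epsilon)/2$. Take $\epsilon=\min\{1/2,\sqrt{d/(8N)}\}$.

Changing $\theta_j$ gives a KL divergence of at most $4N\epsilon^2/d\le1/2$. By Pinsker's inequality, $\mathbb P(\hat\omega_j\ne\theta_j)\ge1/4$. Also,
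$$\pi_c(\theta)-\pi_c(\omega)=\frac\epsilon d\,|\{j:\omega_j\ne\theta_j\}|,\qquad\pi_c(\theta)+\pi_c(\omega)\ge1 .$$
By (5), the expected excess risk is at least $\gamma\epsilon/4$.

**Step 2: Part (a).** Let $r=\lfloor(R-2)/d\rfloor$. If $r<r_0$, then $R\lesssim d$ and Step 1 suffices. Otherwise use D.3 with the block model and two fillers.

The variable $\Lambda G_j$ is a sum of $r$ independent signed intensities. Its mean is $ra/8$ and its variance is at most $rab/2$. Hence
$$\mathbb P(\Lambda G_j<ra/16)\le512m^2/r\le1/16 .$$
The ordinary classes have expected total intensity at most $dra/2$. By Markov's inequality, $\mathbb P(\Lambda>16N+10dra)\le1/16$.

By Lemma 4, with probability at least $3/16$ we have $\hat\omega_j\ne\theta_j$ and neither exceptional event occurs. Then (6) gives
$$\mathbb E\,\mathcal E(f_{\hat\omega})\ge\frac{3\gamma}{256}\cdot\frac{dra}{16N+10dra}\gtrsim\min\Big\{1,\frac R{N\log(e+R/d)}\Big\}.$$
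Together with Step 1, this proves (a).

**Step 3: Part (b).** Put $r=\lfloor R/d\rfloor$ and $\epsilon=\frac12\min\{1,\sqrt{dR}/N\}$. If $\epsilon^2r<32$, then $R/d\le33/\epsilon^2$. This implies $\epsilon^2\le3d/N$, so Step 1 suffices.

Otherwise take uniform $\rho$, with $d$ blocks of $r$ classes and the remaining classes as fillers. Independently for each class in block $j$, let $t_c=\theta_j$ with probability $(1+\epsilon)/2$.

The sample can be simulated from its labels and the slots of the classes seen at least twice. The expected number of such classes in a block is at most $r\binom N2R^{-2}\le N^2/(2dR)$. Changing $\theta_j$ thus gives a KL divergence of at most $2\epsilon^2N^2/(dR)\le1/2$. Hence $\mathbb P(\hat\omega_j\ne\theta_j)\ge1/4$.

By Chebyshev's inequality, $\mathbb P(G_j<\epsilon r/(2R))\le4/(\epsilon^2r)\le1/8$. Now (6) gives an expected excess risk of at least $\gamma\epsilon dr/(16R)\ge\gamma\epsilon/32$. Together with Step 1, this proves (b). ∎

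### D.5 Proof of Theorem 4

Use D.3 with $d=1$, so that $r=R-2$ and $N\le ra$. A class with $t_c=1$ is a point mass at an independent uniform sign $\zeta_c$. All other classes are uniform on $\{\pm1\}$. The single-point requirement holds.

**Step 1: An idealized risk.** Let $\bar{\mathcal L}_\tau(s)$ be the risk when the positive pair has law $(1+\tau xx^+)/4$ and the negatives are independent and uniform. Put
$$\tau_1=\frac{r\bar\mu_1}{2\,\mathbb E\Lambda},\qquad\tau_2=\frac{r\bar\mu_0}{2\,\mathbb E\Lambda}.$$
Since $2ra\le\mathbb E\Lambda\le18.5\,ra$, both numbers lie in $[0,1/4]$ and $\tau_1-\tau_2\ge1/148$.

The actual positive pair has law $(1+\tau xx^++\kappa(x+x^+))/4$, where
$$\tau=\sum_{t_c=1}\rho_c,\qquad\kappa=\sum_{t_c=1}\rho_c\zeta_c .$$
Given $\theta$, each of $\Lambda$, $\Lambda\tau$ and $\Lambda\kappa$ has standard deviation at most $\sqrt{rab}=o(ra)$. Hence $\tau-\tau_\theta\to0$ and $\kappa\to0$ in probability as $R\to\infty$.

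Every $\bar D_c$ is within total variation $|\kappa|+b/(2F)$ of uniform, and $b/F\to0$. Changing one negative changes the loss by at most $e^{2B}/(k+1)$. Coupling the negatives one at a time, and then the positive pair, gives
$$\mathbb E\sup_{|s|\le B}|\mathcal L(s)-\bar{\mathcal L}_{\tau_\theta}(s)|\longrightarrow0,\tag{8}$$
uniformly in $k$ and in $N\le ra$.

**Step 2: Curvature.** Let $\delta_x=s(x,x)-s(x,-x)\in[-2B,2B]$. Let $Q$ count the candidates among $x^+,x_1^-,\dots,x_k^-$ that equal $x$. Up to an additive constant, $\bar{\mathcal L}_\tau(s)=\frac12\sum_x\varphi_\tau(\delta_x)$, where
$$\varphi_\tau(\delta)=\mathbb E\log(Qe^\delta+k+1-Q)-\delta\,\frac{1+\tau}2 .$$

Put $\pi=Qe^\delta/(Qe^\delta+k+1-Q)$. At $\delta(\tau)=\log\frac{1+\tau}{1-\tau}$, Bayes' rule gives $\pi=\mathbb P(x^+=x\mid Q)$. Hence $\varphi_\tau'(\delta(\tau))=0$.

Any two candidates disagree with probability $1/2$, so $\mathbb E[Q(k+1-Q)]=k(k+1)/4$. For $|\delta|\le2B$, it follows that
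$$\varphi_\tau''(\delta)=\mathbb E[\pi(1-\pi)]\ge e^{-2B}\,\frac{\mathbb E[Q(k+1-Q)]}{(k+1)^2}\ge\frac{e^{-2B}}8 .$$
For $0\le\tau\le1/4$, the minimum of $\bar{\mathcal L}_\tau$ over all admissible scores is thus attained in $\mathcal F$, at $\beta=\delta(\tau)/2$. Moreover,
$$\bar{\mathcal L}_\tau(s)-\min_{\mathcal F}\bar{\mathcal L}_\tau\ge\frac{e^{-2B}}{32}\big(\delta_1-\delta(\tau)\big)^2.\tag{9}$$

**Step 3: Testing.** Guess $\theta$ according to which of $\delta(\tau_1)$ and $\delta(\tau_2)$ is nearer to the learner's $\delta_1$. These two values differ by at least $2/148$. By Lemma 4, $|\delta_1-\delta(\tau_\theta)|\ge1/148$ with probability at least $5/16$. Combining (8) and (9) proves the theorem for all sufficiently large $R$. ∎

### D.6 Proof of Corollary 1

The lower bounds are Theorem 3. The upper bounds follow from Theorem 2, the inequality $K\le e^{4B}$, and the trivial bound $\mathcal E\le4B$.

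It remains to consider the case $m>n$, which Theorem 2(a) excludes. There $N\le\log(e+R/d)$, so
$$\frac R{N\log(e+R/d)}\ge\frac R{\log^2(e+R)}\gtrsim1,$$
and the trivial bound suffices. ∎
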